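\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\ve{\varepsilon}
\def\mR{\mathbb R}
\def\mX{\mathbb X}
\def\cX{\mathcal X}
\def\mG{\mathcal G}
\def\mH{\mathcal H}
\def\mE{\mathcal E}
\def\mA{\mathcal A}
\def\mN{\mathcal N}
\def\cg{c_{\mathrm{gap}}}
\def\qic{\mathrm{QIC}}

\begin{document}

\begin{center}
{\bf\Large A Short Consistency Proof for Matrix-valued Network Autoregression with Latent Groups}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

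\begin{abstract}
The group matrix network autoregression (GMNAR) model assigns latent labels to the rows and columns of a matrix-valued time series. Ren, Zhu, Xu and Ma showed that least squares estimates its parameters and memberships consistently, even when too many groups are fitted. We give a short proof. One Lipschitz estimate places the loss of each matrix entry between two quadratics, and the consistency results follow by comparing sums. For a stable model with bounded coefficients, a nondegenerate design, sub-Gaussian noise and jointly concentrated covariates, the mean squared parameter error is $O(m/T)$ for all network sizes. Here $T$ is the series length, and the number $m$ of regressors is at most a small multiple of $\sqrt T$. Under group separation conditions weaker than the original ones, the same argument gives the memberships and the group numbers. Our stability and concentration conditions correct the printed ones, and we show that the original theorem is false with either of those as printed.

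\vskip 1em
\noindent{\bf KEY WORDS:} Convex concentration; Latent group; Network autoregression; Over-specification.
\end{abstract}

\section{Introduction}

Many time series are indexed by two networks at once. Review counts, for instance, are indexed by users, who have friends, and by districts, which have neighbors. For such data, \citet{ren2022} extended the network autoregression of \citet{zhu2017} to the GMNAR model
\begin{equation}\label{eq:model}
Y_{ijt}=\lambda_{g_i}\sum_{k}w_{1ik}Y_{kj(t-1)}+\gamma_{h_j}\sum_{k}Y_{ik(t-1)}w_{2kj}+\alpha_{g_ih_j}Y_{ij(t-1)}+x_{it}^\top\zeta_{g_i}+z_{jt}^\top\delta_{h_j}+\ve_{ijt}.
\end{equation}
The row labels $g_i$ and column labels $h_j$ are unknown. The main result of that paper is that least squares is consistent whenever the fitted group numbers are at least the true ones. Their Theorem 1 states this for the parameters, and their Theorem 3 for the memberships.

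Two features make the result look difficult. The regressors depend on one another across time and across both networks, and the row and column labels interact through $\alpha_{g_ih_j}$. We handle the first by noting that the design matrix of each entry $(i,j)$ is a linear function of the covariates and noise, whose operator norm does not grow with the networks or with $T$. This treats all regressors together and gives a two-sided quadratic bound on the loss of that entry. The bound holds for every coefficient vector, so it does not involve the labels, and the second difficulty disappears.

Our contributions are as follows. First, summing the bound over all entries proves parameter consistency, with no union bound over nodes or labelings and with a faster rate. Second, summing it over one column proves node-wise consistency, and membership consistency is then a triangle inequality. Third, the same bound justifies the selection criterion for the group numbers. Lastly, we show by counterexample that the printed stability and concentration assumptions must be corrected, and that the covariate dimension cannot be arbitrary when the coefficients are bounded only entrywise. Our theorems are proved under the corrected assumptions; Remark \ref{rem:assump} lists the differences.

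Section \ref{sec:model} gives the notation and related work, and Section \ref{sec:est} defines the estimator. Section \ref{sec:theory} states the results, numbered as in \citet{ren2022}, and Section \ref{sec:conc} concludes. The complete proofs are in Appendix \ref{app:proofs} and the counterexamples in Appendix \ref{app:ex}.

\section{The Model and Its Background}\label{sec:model}

\subsection{General Model and Notations}

Write $[n]=\{1,\dots,n\}$. In \eqref{eq:model}, $i\in[N_1]$, $j\in[N_2]$, $t\in[T]$, $x_{it}\in\mR^{p_1}$ and $z_{jt}\in\mR^{p_2}$. The weight matrices $W_1=(w_{1ik})$ and $W_2=(w_{2kj})$ are known and nonnegative. The rows of $W_1$ and the columns of $W_2$ sum to one. We call a pair $(i,j)$ a \emph{cell}, and put $N=N_1N_2$ and $m=p_1+p_2+3$.

Let $\theta_g^r=(\lambda_g,\zeta_g^\top)^\top$ and $\theta_h^c=(\gamma_h,\delta_h^\top)^\top$, and let $\theta$ collect all $\theta^r_g$, $\theta^c_h$ and $\alpha_{gh}$. The label vectors are $\mG=(g_i)\in[G]^{N_1}$ and $\mH=(h_j)\in[H]^{N_2}$. A superscript $0$ marks true values, and $G_0,H_0$ are the true group numbers. Define the vectors in $\mR^m$
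\begin{align*}
\cX_{ijt}&=\Big(\sum_kw_{1ik}Y_{kj(t-1)},\ x_{it}^\top,\ \sum_kY_{ik(t-1)}w_{2kj},\ z_{jt}^\top,\ Y_{ij(t-1)}\Big)^\top,\\
\Theta_{ij}&=(\theta_{g_i}^{r\top},\theta_{h_j}^{c\top},\alpha_{g_ih_j})^\top .
\end{align*}
Then $Y_{ijt}=\cX_{ijt}^\top\Theta^0_{ij}+\ve_{ijt}$. Equivalently,
\begin{equation}\label{eq:var}
\mathrm{vec}(Y_t)=B\,\mathrm{vec}(Y_{t-1})+\mathrm{vec}(F_t),\qquad F_{ijt}=x_{it}^\top\zeta^0_{g_i^0}+z_{jt}^\top\delta^0_{h_j^0}+\ve_{ijt},
\end{equation}
where the $N\times N$ matrix $B$ represents the three lagged terms of \eqref{eq:model}.

We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest absolute row sum. The relation $a_n\ll b_n$ means $a_n/b_n\to0$. Two rates recur:
\[
r=\frac{m+\log N}{\sqrt T},\qquad \rho=\frac{m+\log N}{T}.
\]
The first is the rate of \citet{ren2022}. Note that $m\rho\le r^2$.

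\subsection{Comparisons with Existing Literature}

The closest work is \citet{ren2022}, from which we take the model, the estimator, the distances and the form of the statements. They use a Hanson--Wright inequality for dependent variables \citep{adamczak2015}, and they pass from average to node-wise error and then to a misclassification bound on a neighborhood of the truth. We recover that bound too, but our proof of membership consistency does not need it. The journal version \citep{ren2026} treats tensors with fixed covariate dimensions, and \citet{zhu2023} treat a single network. Our comparisons refer to the main text of \citet{ren2022}. We have not compared our rates with those of the journal version and claim no priority over it for them.

A second line of research concerns grouped panels. Comparing the fitted loss with the true loss, and using group size to find a fitted center near each true one, go back to \citet{bm2015}. Over-specified group numbers, and the fact that fitted groups then only split true ones, were studied by \citet{liu2020}. For linear panels, \citet{cyt2020} reached squared errors close to $1/T$ by improving a preliminary rate inductively. Our quadratic bound gives the rate in one step.

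A third line is the finite-sample analysis of linear systems. Separating the Gram matrix from a martingale term is standard there \citep{ziemann2023}. So is treating a whitened design as a linear image of the innovations and applying a net argument \citep{jedra2020}. These tools are not ours. What we add is the cell-wise bound in Lemma \ref{lem:lip} and the reduction of the two-way consistency theory to Lemma \ref{lem:quad}.

\section{Model Estimation}\label{sec:est}

Let $(\wh\theta,\wh\mG,\wh\mH)$, with cell coefficients $\wh\Theta_{ij}$, be any global minimizer over the parameter space of
\[
Q(\Theta)=\sum_{i,j}Q_{ij}(\Theta_{ij}),\qquad Q_{ij}(\Theta_{ij})=\sum_{t=1}^T(Y_{ijt}-\cX_{ijt}^\top\Theta_{ij})^2 .
\]
Given $\theta$ and $\mG$, the best label for column $j$ is
\begin{equation}\label{eq:update}
\wh h_j\in\arg\min_{h\in[H]}\ \sum_{i}Q_{ij}\big((\theta^{r\top}_{g_i},\theta^{c\top}_h,\alpha_{g_ih})^\top\big).
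\end{equation}
A global minimizer satisfies \eqref{eq:update}, and also its counterpart for rows.

To select the group numbers, let $\wh Q(G,H)$ be the minimum of $Q$. We take $(\wh G,\wh H)$ to minimize
\[
\qic(G,H)=\log\wh Q(G,H)+\kappa(G+H)
\]
over any set of candidates that contains $(G_0,H_0)$.

\section{Theoretical Properties}\label{sec:theory}

\subsection{Estimation Consistency}

The error is measured by the pseudo distance
\[
d(\Theta,\Theta^0)=N^{-1}\sum_{i,j}\|\Theta_{ij}-\Theta^0_{ij}\|^2 .
\]
Let $v$ be the vector that lists all covariate entries and all noise variables for $t\in[T]$.

\begin{definition}
A random vector $\xi$ has the \emph{$K$-convex concentration property} if, for each convex $1$-Lipschitz function $\varphi$, the variable $\varphi(\xi)$ is integrable and $P\{|\varphi(\xi)-E\varphi(\xi)|\ge x\}\le2e^{-x^2/K^2}$ for all $x>0$.
\end{definition}

\begin{assumption}\label{a:par}
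{\sc(Parameter Space)} All true and fitted coefficients lie in $[-R,R]$.
\end{assumption}

\begin{assumption}\label{a:conv}
{\sc(Convexity)} The matrices $\Sigma_{ij}=T^{-1}\sum_tE(\cX_{ijt}\cX_{ijt}^\top)$ have all eigenvalues at least $\tau_{\min}$, a positive constant.
\end{assumption}

\begin{assumption}\label{a:noise}
{\sc(Noise)} The $\ve_{ijt}$ are i.i.d.\ with mean zero and variance $\sigma^2>0$, and $Ee^{u\ve_{ijt}}\le e^{\nu^2u^2/2}$ for all $u$. Each $\ve_{ijt}$ is independent of the responses before time $t$ and the covariates up to time $t$.
\end{assumption}

\begin{assumption}\label{a:cov}
{\sc(Covariates)} The covariates have mean zero. Either (a) the covariate part of $v$ has the $K$-convex concentration property and is independent of the noise, or (b) $v$ has the $K$-convex concentration property.
\end{assumption}

\begin{assumption}\label{a:stab}
{\sc(Stability)} $Y_0=0$ and $\sum_{k\ge0}\|B^k\|_\infty\le C_B$.
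\end{assumption}

\begin{assumption}\label{a:gap}
{\sc(Group Difference)} For some $\cg\in(0,1]$ and all $g\ne g'$, $h\ne h'$,
\[
\|\theta^{r0}_g-\theta^{r0}_{g'}\|^2+\max_{k}|\alpha^0_{gk}-\alpha^0_{g'k}|^2\ge\cg,\qquad
\|\theta^{c0}_h-\theta^{c0}_{h'}\|^2+\max_{k}|\alpha^0_{kh}-\alpha^0_{kh'}|^2\ge\cg .
\]
\end{assumption}

\begin{assumption}\label{a:prop}
{\sc(Group Proportion)} Each true row group contains at least $c_\pi N_1$ rows, and each true column group at least $c_\pi N_2$ columns, where $c_\pi>0$.
\end{assumption}

The true labels are non-random. Positive constants $c,C,c_0,c_1,c_2$ depend only on $R,\tau_{\min},\sigma,\nu,K,C_B$, and $c,C$ may change from line to line. The quantities $\cg$ and $c_\pi$ may tend to zero, and $m,G_0,H_0,G,H$ may diverge. Put $\tau_{\max}=\max_{i,j}\|\Sigma_{ij}\|$. Lemma \ref{lem:lip} shows that $\tau_{\max}\le Cm$, and that $\tau_{\max}$ is bounded if $\max_{i,j}\|\Theta^0_{ij}\|$ is.

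\begin{remark}\label{rem:assump}
Assumptions \ref{a:par}, \ref{a:noise}, \ref{a:gap} and \ref{a:prop} are those of \citet{ren2022}, with the lower bound $\cg$ capped at one. The other three differ from the printed ones.

Assumption \ref{a:conv} uses a time average because $Y_0=0$ makes $E(\cX_{ijt}\cX_{ijt}^\top)$ depend on $t$. It holds whenever the printed eigenvalue bound holds at a fixed fraction of the time points.

Assumption \ref{a:cov} is printed for one projection $(x_{it}^\top\eta_1,z_{jt}^\top\eta_2)$ of the covariates at a time, and joint concentration of that projection with the noise is then asserted. Example \ref{ex:conc} shows that the theorem can fail even when both hold. We therefore impose concentration on the whole covariate array.

Assumption \ref{a:stab} is printed as $\max_{g,h}|\lambda^0_g+\gamma^0_h+\alpha^0_{gh}|\le c_{\max}<1$, for the stated purpose of ensuring stability. Since $\|B\|_\infty\le\max_{g,h}(|\lambda^0_g|+|\gamma^0_h|+|\alpha^0_{gh}|)$, our version holds when the absolute value is taken term by term. In particular, the printed condition implies ours when the coefficients share a sign. With mixed signs it admits explosive models, and Example \ref{ex:stab} shows that the theorem can then fail.
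\end{remark}

\begin{theorem}\label{thm:d}
Let Assumptions \ref{a:par}--\ref{a:stab} hold, with $G\ge G_0$ and $H\ge H_0$. There are constants $c_0,C$ such that, for all $N_1,N_2$ and all $m\le c_0\sqrt T$,
\[
E\,d(\wh\Theta,\Theta^0)\le Cm/T .
\]
In particular $d(\wh\Theta,\Theta^0)=O_p(r)$. This last bound holds for every $m$ if the true and fitted $\Theta_{ij}$ are bounded in Euclidean norm.
\end{theorem}

The bound $O_p(r)$ is Theorem 1 of \citet{ren2022}. The condition $m\le c_0\sqrt T$ covers every case in which that bound tends to zero. For larger $m$ with coefficients bounded only entrywise we make no claim, and Example \ref{ex:dim} shows that the bound is then false in general.

\begin{theorem}\label{thm:qic}
Let Assumptions \ref{a:par}--\ref{a:prop} hold. If $m\rho\to0$ and $\rho\ll\kappa\ll c_\pi^2\cg/(G_0+H_0)$, then $P(\wh G=G_0,\wh H=H_0)\to1$.
\end{theorem}

Both conditions follow from the original requirement $r\ll\kappa\ll c_\pi^2\cg/(GH)$, taken at any $G\ge G_0$ and $H\ge H_0$.

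\subsection{Group Membership Estimation Consistency}

We state the results for columns. They hold for rows by symmetry. Given $(\theta,\mG)$, attach to each column label its \emph{profile}
\[
\phi_h=\big(\theta_h^{c\top},\ N_1^{-1/2}\alpha_{g_1h},\ \dots,\ N_1^{-1/2}\alpha_{g_{N_1}h}\big)^\top .
\]
Define $\phi^0_h$ and $\wh\phi_h$ in the same way from the true and fitted values. Then
\[
\|\phi_h-\phi^0_{h_0}\|^2=\|\theta^c_h-\theta^{c0}_{h_0}\|^2+N_1^{-1}\sum_i|\alpha_{g_ih}-\alpha^0_{g_i^0h_0}|^2 .
\]

\begin{proposition}\label{prop:node}
Let Assumptions \ref{a:par}--\ref{a:stab} and \ref{a:prop} hold, with $G\ge G_0$, $H\ge H_0$ and $m\rho\to0$. Then
\[
\max_j\|\wh\phi_{\wh h_j}-\phi^0_{h_j^0}\|^2=O_p(\tau_{\max}\rho/c_\pi).
\]
\end{proposition}

Since $\tau_{\max}\rho\le Cr^2$, this improves the original bound $O_p(r/c_\pi)$ whenever $r\to0$.

Put $\Delta=c_\pi\cg$. Let $\mN_\eta$ be the set of $(\theta,\mG)$ for which the squared Hausdorff distance between $\{\phi_h:h\in[H]\}$ and $\{\phi^0_{h_0}:h_0\in[H_0]\}$ is less than $\eta$. Let $\mA_\eta(h_0)=\{h\in[H]:\|\phi_h-\phi^0_{h_0}\|^2\le\eta\}$.

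\begin{theorem}\label{thm:mem}
Let Assumptions \ref{a:par}--\ref{a:prop} hold, with $G\ge G_0$ and $H\ge H_0$.

(i) If $\eta<\Delta/4$ and $(\theta,\mG)\in\mN_\eta$, the sets $\mA_\eta(h_0)$, $h_0\in[H_0]$, partition $[H]$.

(ii) Let $\eta<\tau_{\min}\Delta/\{4(\tau_{\min}+\tau_{\max})\}$. Outside an event of probability at most
\[
CN\exp\{3m-cT\min(\Delta,1/m)\}\le N\exp(-c_1T^{1/2}\Delta+c_2m),
\]
the update \eqref{eq:update} gives $\wh h_j\in\mA_\eta(h_j^0)$ for all $j$. This holds simultaneously for all $(\theta,\mG,\mH)$ with $(\theta,\mG)\in\mN_\eta$ and $d(\Theta,\Theta^0)\le\tau_{\min}\Delta/(40\tau_{\max})$.

(iii) If $m\rho\ll c_\pi^2\cg$, then with probability tending to one each fitted group lies inside a true group. Moreover, once unused labels are discarded, $P\{(\wh\theta,\wh\mG)\in\mN_\eta\}\to1$ for any $\eta\gg\tau_{\max}\rho/c_\pi$.
\end{theorem}

We read $\tau_{\max}$ in the original statement as a constant. The original hypothesis $d\ll\Delta$ then implies the condition on $d$ in (ii), and (iii) allows $\eta$ to be any fixed multiple of $\Delta$. The condition $m\rho\ll c_\pi^2\cg$ is weaker than the original $r\ll c_\pi^2\cg$, whether or not $\tau_{\max}$ is bounded.

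\begin{corollary}\label{cor:oracle}
Let Assumptions \ref{a:par}--\ref{a:prop} hold, with $G=G_0$, $H=H_0$ and $m\rho\ll c_\pi^2\cg$. With probability tending to one, after relabeling, $\wh\mG=\mG^0$, $\wh\mH=\mH^0$, and $\wh\theta$ equals the oracle estimator computed from the true labels.
\end{corollary}

\section{Concluding Remarks}\label{sec:conc}

Over-specification costs nothing in this argument because the loss is controlled cell by cell, before any labels are assigned. The group structure enters in only two ways: the truth is a feasible fit, and each node may take the label of any other node. As in the original theorems, the estimator is a global minimizer. We have not treated the alternating algorithm used to compute it, nor the limiting distribution of the oracle estimator.

\appendix

\section{Proofs}\label{app:proofs}

We use two standard facts.

\smallskip\noindent
{\bf Fact 1} \citep[Theorem 2.1]{rv2013}. If $\xi$ has independent coordinates with mean zero, unit variance and sub-Gaussian norm at most $L$, then for each fixed matrix $A$ and $x\ge0$,
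$P(|\|A\xi\|-\|A\|_F|>x)\le2\exp\{-c'x^2/(L^4\|A\|^2)\}$, where $c'>0$ is absolute.

\smallskip\noindent
{\bf Fact 2} \citep[Sections 4.2 and 4.4]{v2018}. The unit sphere of $\mR^m$ has a $1/4$-net $\mathcal M$ with at most $9^m\le e^{3m}$ points. For a vector $s$ and a symmetric matrix $S$, we have $\|s\|\le2\max_{w\in\mathcal M}w^\top s$ and $\|S\|\le2\max_{w\in\mathcal M}|w^\top Sw|$.

\subsection{The Quadratic Bound}

Assumptions \ref{a:par}--\ref{a:stab} are in force. Let $\mX_{ij}$ be the $T\times m$ matrix with rows $\cX_{ijt}^\top$, and let $e_{ij}=(\ve_{ijt})_{t\in[T]}$. Put $\ell=1+\max_{i,j}\|\Theta^0_{ij}\|$, so that $\ell^2\le Cm$.

\begin{lemma}\label{lem:lip}
For each cell and each $u\in\mR^m$, there is a non-random matrix $A$ with $\mX_{ij}u=Av$ and $\|A\|\le C\ell\|u\|$. Consequently $\tau_{\max}\le C\ell^2$.
\end{lemma}

\begin{proof}
Since $Y_0=0$, \eqref{eq:var} gives $\mathrm{vec}(Y_t)=\sum_{k<t}B^k\mathrm{vec}(F_{t-k})$. Thus $\mX_{ij}$ is linear in $v$. Now let $v$ be an arbitrary vector. Each input series $(F_{ijt})_t$ has norm at most $\ell\|v\|$. Each response series is a linear combination of delayed input series, and the absolute values of the coefficients sum to at most $C_B$. So each response series has norm at most $C_B\ell\|v\|$. The same bound holds for the three lag columns of $\mX_{ij}$, which are averages of delayed response series. The other columns consist of distinct entries of $v$. Hence $\|\mX_{ij}\|_F^2\le(3C_B^2\ell^2+1)\|v\|^2$, which proves the first claim.

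By Assumptions \ref{a:noise} and \ref{a:cov}, $E(w^\top v)^2\le C\|w\|^2$ for every fixed $w$. Applying this to the $T$ rows of $A$ gives $u^\top\Sigma_{ij}u=T^{-1}E\|Av\|^2\le C\|A\|^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
For a fixed matrix $A\neq0$, let $\mu^2=E\|Av\|^2$. Then
\[
P\big(\big|\|Av\|^2-\mu^2\big|>\mu^2/16\big)\le C\exp(-c\mu^2/\|A\|^2).
\]
\end{lemma}

\begin{proof}
Scale so that $\|A\|=1$, and write $Av=U+V$. In case (a) of Assumption \ref{a:cov}, $U$ and $V$ are the contributions of the covariates and of the noise. In case (b), $V=0$. With $\mu_U^2=E\|U\|^2$ and $\mu_V^2=E\|V\|^2$, we have $\mu^2=\mu_U^2+\mu_V^2$. Each of the inequalities
\[
\big|\|U\|-\mu_U\big|\le x,\qquad \big|\|V\|-\mu_V\big|\le x,\qquad |U^\top V|\le x\|U\|
\]
fails with probability at most $Ce^{-cx^2}$. For the first, $\|U\|$ is a convex $1$-Lipschitz function, so it concentrates about its mean. Its variance is then at most $2K^2$, so that mean is within $\sqrt2K$ of $\mu_U$. The second is Fact 1. For the third, given the covariates, $U^\top V$ is sub-Gaussian with scale at most $\nu\|U\|$.

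Take $x=\mu/160$. When all three inequalities hold, expanding $\|U+V\|^2$ gives $|\|Av\|^2-\mu^2|\le3x\mu+3x\mu+4x\mu=\mu^2/16$.
\end{proof}

Put $a=3\tau_{\min}/4$ and $b=5\tau_{\max}/4$, and define the excess loss
\[
L_{ij}(u)=T^{-1}\{Q_{ij}(\Theta^0_{ij}+u)-Q_{ij}(\Theta^0_{ij})\}.
\]

\begin{lemma}\label{lem:quad}
For each cell there are an event $\mE_{ij}$ and a random variable $\xi_{ij}\ge0$ such that, on $\mE_{ij}$,
\begin{equation}\label{eq:quad}
a\|u\|^2-\xi_{ij}\le L_{ij}(u)\le b\|u\|^2+\xi_{ij}\qquad\text{for all }u\in\mR^m .
\end{equation}
Moreover, for all $\epsilon>0$,
\[
P(\mE_{ij}^c)\le Ce^{3m-cT/m},\qquad E\xi_{ij}=8\sigma^2m/T,\qquad P(\mE_{ij},\,\xi_{ij}>\epsilon)\le e^{3m-cT\epsilon}.
\]
\end{lemma}

\begin{proof}
Drop the cell index and set
\[
\wt\mX=\mX\Sigma^{-1/2},\qquad s=T^{-1}\wt\mX^\top e,\qquad \xi=8\|s\|^2,\qquad
\mE=\{\|T^{-1}\wt\mX^\top\wt\mX-I\|\le1/8\}.
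\]
With $w=\Sigma^{1/2}u$ we have $L(u)=T^{-1}\|\wt\mX w\|^2-2w^\top s$ and $2|w^\top s|\le\|w\|^2/8+\xi$. On $\mE$ this gives $|L(u)-u^\top\Sigma u|\le u^\top\Sigma u/4+\xi$, which implies \eqref{eq:quad}.

For a unit vector $w$, Lemma \ref{lem:lip} gives $\wt\mX w=Av$ with $\|A\|^2\le Cm$, and $E\|Av\|^2=T$. Lemma \ref{lem:norm} and Fact 2 now yield the bound on $P(\mE^c)$.

By Assumption \ref{a:noise}, $Ts$ is a sum of martingale differences. Hence $E\|Ts\|^2=\sigma^2E\|\wt\mX\|_F^2=\sigma^2mT$, which gives $E\xi$.

Finally, conditioning successively on the past gives, for any $\beta>0$ and unit vector $w$,
\[
E\exp\{\beta Tw^\top s-\beta^2\nu^2\|\wt\mX w\|^2/2\}\le1 .
\]
On $\mE$ we have $\|\wt\mX w\|^2\le2T$. Markov's inequality with $\beta=x/(2\nu^2)$ therefore gives $P(\mE,\,w^\top s>x)\le\exp\{-Tx^2/(4\nu^2)\}$. Take $x^2=\epsilon/32$ and apply Fact 2.
\end{proof}

\subsection{Proof of Theorem \ref{thm:d}}

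Let $\wh u_{ij}=\wh\Theta_{ij}-\Theta^0_{ij}$. Because $G\ge G_0$ and $H\ge H_0$, the truth is feasible, so $\sum_{i,j}L_{ij}(\wh u_{ij})\le0$. On $\mE_{ij}$ we use \eqref{eq:quad}. On its complement we use $\|\wh u_{ij}\|^2\le4R^2m$ and $L_{ij}\ge-\|e_{ij}\|^2/T$. In both cases,
\[
a\|\wh u_{ij}\|^2\le L_{ij}(\wh u_{ij})+\xi_{ij}+1_{\mE_{ij}^c}\big(4aR^2m+\|e_{ij}\|^2/T\big).
\]
Average over the cells, take expectations, and apply the Cauchy--Schwarz inequality:
\[
a\,E\,d(\wh\Theta,\Theta^0)\le8\sigma^2m/T+Cm\max_{i,j}P(\mE_{ij}^c)^{1/2}.
\]
If $m\le c_0\sqrt T$ with $c_0$ small, then $P(\mE_{ij}^c)\le Ce^{-c\sqrt T}\le CT^{-2}$, and the bound follows. If $m>c_0\sqrt T$, then $r>c_0$, while $d$ is bounded under the Euclidean hypothesis. \qed

\subsection{Proofs of Proposition \ref{prop:node}, Theorem \ref{thm:mem} and Corollary \ref{cor:oracle}}

Let $\mE(\epsilon)$ be the event that $\mE_{ij}$ occurs and $\xi_{ij}\le\epsilon$ for every cell. By Lemma \ref{lem:quad},
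\begin{equation}\label{eq:event}
P\{\mE(\epsilon)^c\}\le CN\exp\{3m-cT\min(\epsilon,1/m)\}.
\end{equation}
Suppose $m\rho\to0$. Then the right side tends to zero if $\epsilon\gg\rho$. For $\epsilon=M\rho$, its upper limit can be made arbitrarily small by taking the constant $M$ large.

Now take any $(\theta,\mG,\mH)$, and write $d=d(\Theta,\Theta^0)$ and $d^r=N_1^{-1}\sum_i\|\theta^r_{g_i}-\theta^{r0}_{g_i^0}\|^2$. Then $d=d^r+N_2^{-1}\sum_j\|\phi_{h_j}-\phi^0_{h_j^0}\|^2$. Keeping only the columns of one true group gives
\begin{equation}\label{eq:near}
\min_h\|\phi_h-\phi^0_{h_0}\|^2\le d/c_\pi\qquad\text{for each }h_0\in[H_0].
\end{equation}
If column $j$ is given label $h$, the average of $\|\Theta_{ij}-\Theta^0_{ij}\|^2$ over $i$ is $d^r+\|\phi_h-\phi^0_{h_j^0}\|^2$. Average \eqref{eq:quad} over $i$, using its lower bound for the label $\wh h_j$ of \eqref{eq:update} and its upper bound for any other label. Since $0\le d^r\le d$, on $\mE(\epsilon)$ we obtain
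\begin{equation}\label{eq:swap}
a\|\phi_{\wh h_j}-\phi^0_{h_j^0}\|^2\le b\min_h\|\phi_h-\phi^0_{h_j^0}\|^2+bd+2\epsilon .
\end{equation}
Lastly, under Assumptions \ref{a:gap} and \ref{a:prop}, distinct true labels satisfy
\begin{equation}\label{eq:sep}
\|\phi^0_h-\phi^0_{h'}\|^2\ge\|\theta^{c0}_h-\theta^{c0}_{h'}\|^2+c_\pi\max_g|\alpha^0_{gh}-\alpha^0_{gh'}|^2\ge\Delta .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:node}]
On $\mE(\epsilon)$, summing \eqref{eq:quad} over all cells gives $d(\wh\Theta,\Theta^0)\le\epsilon/a$. Insert this and \eqref{eq:near} into \eqref{eq:swap}. As $b\ge a$ and $c_\pi\le1$, we get $\max_j\|\wh\phi_{\wh h_j}-\phi^0_{h_j^0}\|^2\le4b\epsilon/(a^2c_\pi)$. Take $\epsilon=M\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mem}]
(i) By the definition of $\mN_\eta$, the sets are nonempty and cover $[H]$. By \eqref{eq:sep} and $2\sqrt\eta<\sqrt\Delta$, they are disjoint.

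(ii) Work on $\mE(\epsilon)$ with $\epsilon=\tau_{\min}\Delta/64$, and suppose that $\wh h_j\notin\mA_\eta(h_j^0)$. By (i), $\phi_{\wh h_j}$ is within $\sqrt\eta$ of another true profile. So \eqref{eq:sep} gives $\|\phi_{\wh h_j}-\phi^0_{h_j^0}\|^2\ge\Delta/2-\eta$. The minimum in \eqref{eq:swap} is at most $\eta$, and hence
\[
\tfrac{12}{32}\tau_{\min}\Delta=\tfrac12a\Delta\le(a+b)\eta+bd+2\epsilon<\big(\tfrac{10}{32}+\tfrac1{32}+\tfrac1{32}\big)\tau_{\min}\Delta ,
\]
a contradiction. The probability bound is \eqref{eq:event}. Its second form follows from $T\min(\Delta,1/m)\ge T^{1/2}\Delta-m$, which holds because $\Delta\le1$ and $T/m+m\ge2T^{1/2}$.

(iii) Let $D=\max_j\|\wh\phi_{\wh h_j}-\phi^0_{h_j^0}\|^2$. Proposition \ref{prop:node} and $\tau_{\max}\le Cm$ give $D=o_p(\Delta)$. If $\wh h_j=\wh h_{j'}$, the triangle inequality gives $\|\phi^0_{h_j^0}-\phi^0_{h_{j'}^0}\|^2\le4D$. When $4D<\Delta$, \eqref{eq:sep} forces $h_j^0=h_{j'}^0$. The squared Hausdorff distance between the true profiles and the fitted profiles in use is at most $D$, which proves the last claim.
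\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:oracle}]
A partition into at most $H_0$ groups that refines a partition into $H_0$ groups coincides with it, and likewise for rows. By Theorem \ref{thm:mem}(iii), $\wh\theta$ therefore minimizes $Q$ at the true labels with probability tending to one. This minimizer is unique on $\bigcap_{i,j}\mE_{ij}$, where every $\mX_{ij}$ has full column rank.
\end{proof}

\subsection{Proof of Theorem \ref{thm:qic}}

Take $\epsilon=\sqrt{\rho\kappa}$, so that $\rho\ll\epsilon\ll\kappa$ and $P\{\mE(\epsilon)\}\to1$. Let $q_0=Q(\Theta^0)/(NT)$, which tends to $\sigma^2$ in probability. We have $\wh Q(G_0,H_0)\le NTq_0$. On $\mE(\epsilon)$, every fit satisfies $Q(\Theta)/(NT)\ge q_0+ad-\epsilon$.

If $G\ge G_0$, $H\ge H_0$ and $(G,H)\ne(G_0,H_0)$, it follows that
\[
\qic(G,H)-\qic(G_0,H_0)\ge\log(1-\epsilon/q_0)+\kappa .
\]
If $H<H_0$, consider the open balls of radius $\sqrt\Delta/2$ about the true profiles. They are disjoint by \eqref{eq:sep}, so one of them contains no fitted profile. Then \eqref{eq:near} gives $d\ge c_\pi\Delta/4$. The case $G<G_0$ is symmetric. In both cases,
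\[
\qic(G,H)-\qic(G_0,H_0)\ge\log\{1+(ac_\pi\Delta/4-\epsilon)/q_0\}-\kappa(G_0+H_0).
\]
Neither lower bound depends on $(G,H)$, and both are positive with probability tending to one. \qed

\section{Counterexamples to the Printed Assumptions}\label{app:ex}

These examples are not used in the proofs. Fix any $N_1,N_2\ge2$ and let $T\to\infty$. In both networks, the only neighbor of node 1 is node 2, and the only neighbor of every other node is node 1. Take $G_0=H_0=1$ and $R=2$. Unless stated otherwise, $p_1=p_2=1$ and all covariates and noise variables are independent $N(0,1)$.

In Examples \ref{ex:stab} and \ref{ex:conc} we fit $G=1$ and $H=N_2$, so each column has its own $(\gamma_j,\delta_j,\alpha_j)$. If $\wh\Theta$ were consistent, it would be an interior point with probability tending to one. The residuals would then be orthogonal to every linear combination of the regressors of this fit. We show that this is impossible, although $r\to0$.

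\begin{example}[Stability]\label{ex:stab}
The mechanism is the repeated explosive root of \citet{nielsen2008} and \citet{pm2013}. Let $\lambda^0=-3/4$ and $\alpha^0=3/4$, and let all other coefficients vanish. Then $\lambda^0+\gamma^0+\alpha^0=0$, so the printed stability condition holds. Assumptions \ref{a:par}--\ref{a:cov} hold too, since for $t\ge2$ the three lag regressors carry independent noise terms.

The columns $Y_{\cdot jt}$ are independent autoregressions with matrix $M=\frac34(I-W_1)$. It has a simple eigenvalue $\beta=3/2$, with right and left eigenvectors $p=(1,-1,\dots,-1)^\top$ and $q=(\frac12,-\frac12,0,\dots,0)^\top$. Its other eigenvalues lie in $\{0,3/4\}$. Thus $Y_{\cdot jt}=\beta^tb_jp+S_{jt}$, where
\[
b_j=\sum_{k\ge1}\beta^{-k}q^\top\ve_{\cdot jk},\qquad
S_{jt}=\sum_{0\le k<t}M^k(I-pq^\top)\ve_{\cdot j(t-k)}-p\sum_{k\ge1}\beta^{-k}q^\top\ve_{\cdot j(t+k)} .
\]
Each $S_{jt}$ is a Gaussian moving average with geometrically decaying weights. The regressors of $\alpha_1$ and $\gamma_1$ combine to
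\[
Z_t=b_2Y_{\cdot1(t-1)}-b_1Y_{\cdot2(t-1)}=b_2S_{1(t-1)}-b_1S_{2(t-1)} .
\]
By the law of large numbers, $T^{-1}\sum_tZ_t^\top\ve_{\cdot1t}\to_p-b_2/\beta$, which is almost surely nonzero.

Let $J_t=(\cX_{i1t}^\top(\wh\Theta_{i1}-\Theta^0_{i1}))_{i}$. Under consistency, $J_t=\beta^{t-T}J+J_t'$ for a random vector $J$ and a remainder with $\sum_t\|J_t'\|^2=o_p(T)$. Since $Q(\wh\Theta)\le Q(\Theta^0)$, we have $\|J_T\|^2\le4Q(\Theta^0)=O_p(T)$, and so $\|J\|=O_p(\sqrt T)$. Also $\sum_t\beta^{t-T}\|Z_t\|=O_p(1)$ and $\sum_t\|Z_t\|^2=O_p(T)$. Hence $\sum_tZ_t^\top J_t=o_p(T)$. This contradicts the orthogonality relation $\sum_tZ_t^\top(\ve_{\cdot1t}-J_t)=0$.
\end{example}

\begin{example}[Concentration]\label{ex:conc}
Let $p_1=2$ and $\zeta^0=(1,0)^\top$, and let all other coefficients vanish. Take independent $N(0,1)$ variables $\psi_{it}$, $z_{jt}$ and $\ve_{ijt}$ for $t\in\mathbb Z$, and an independent fair sign $\omega$. Set
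\[
x_{it}=\big(\psi_{it},\ \psi_{i(t-\omega)}+\ve_{i1(t-1)}\big)^\top .
\]
Assumptions \ref{a:par}, \ref{a:noise} and \ref{a:stab} hold. So does Assumption \ref{a:conv}, because the regressors are linearly independent when $\omega=-1$ and $t\ge2$. For fixed scalars $k_1,k_2$, the Gaussian moving average $k_1\psi_{it}+k_2\psi_{i(t-\omega)}$ has the same law for both signs. Hence each unit projection of the covariates is jointly Gaussian with the noise, with covariance matrix of bounded norm. The printed concentration condition and its asserted joint version therefore both hold.

When $\omega=1$, however, the second covariate $x_{it,2}$ equals $Y_{i1(t-1)}$ for $t\ge2$. This is the regressor of $\alpha_1$ in column 1, and of $\gamma_j$ in every other column. The difference of these regressors is supported on $t=1$, so orthogonality reads
\[
\sum_{i,j}x_{i1,2}\{\ve_{ij1}-\cX_{ij1}^\top(\wh\Theta_{ij}-\Theta^0_{ij})\}=0 .
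\]
Consistency would force $\sum_{i,j}x_{i1,2}\,\ve_{ij1}=0$ almost surely on $\{\omega=1\}$, which is false.
\end{example}

\begin{example}[Dimension]\label{ex:dim}
Let $\Theta^0=0$, $G=H=1$ and $p_1=2N_1T$. Assumptions \ref{a:par}--\ref{a:stab} hold. The vectors $\zeta\in[-R,R]^{p_1}$ that give the same $N_1T$ values $x_{it}^\top\zeta$ as $\wh\zeta$ form a polytope of minimizers. Each vertex has at least $p_1/2$ coordinates equal to $\pm R$. So some global minimizer has $d\ge R^2p_1/2$, whereas $r=O(p_1/\sqrt T)$.
\end{example}

\end{document}
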